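\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\def\eps{\varepsilon}
\def\Tr{{\rm Tr}}
\def\He{{\rm He}}
\def\op{{\rm op}}
\def\de{{\rm d}}
\def\sT{{\mathsf T}}
\def\normal{{\sf N}}
\def\RF{{\sf RF}}
\def\NT{{\sf NT}}
\def\NN{{\sf NN}}
\def\cF{{\mathcal F}}
\def\cD{{\mathcal D}}
\def\tl{\tilde\lambda}

\title{A Short Proof of the Limitations of Lazy Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghorbani, Mei, Misiakiewicz and Montanari computed the risk with which a two-layer network fits a quadratic function of Gaussian inputs in three regimes: random features ($\RF$), neural tangent ($\NT$) and full training ($\NN$). We give a short proof of their main theorem, the $\RF$ formula for a general activation and anisotropic weights. The proof rests on one fact: all the neurons lie at nearly the same distance from the span of the others. It never forms the kernel matrix and quotes no result of random matrix theory. Its only tools are Hermite expansions and Gaussian concentration, and it applies to every square-integrable target. We also give short proofs of the $\NT$ and $\NN$ theorems, so that the whole comparison is established from scratch.
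\end{abstract}

\section{Introduction}

Suppose that a function $f_*$ of $x\sim\normal(0,I_d)$ is to be learned in mean square by a network with $N$ neurons and activation $\sigma$. One can train all the weights. One can also draw the first layer $W=(w_1,\dots,w_N)$ at random, with $w_i\sim_{iid}\normal(0,\Gamma)$, and optimize over one of the linear spaces
\begin{align*}
\cF_{\RF,N}(W)&={\rm span}\big\{\sigma(\<w_i,x\>):\ i\le N\big\},\\
\cF_{\NT,N}(W)&={\rm span}\big\{1,\ x_j\,\sigma'(\<w_i,x\>):\ i\le N,\ j\le d\big\}.
\end{align*}
These are the random features model \cite{RR07} and the neural tangent model \cite{JGH18}. Their risks are
\[
R_{{\sf M},N}(f_*)=\inf_{f\in\cF_{{\sf M},N}(W)}\E_x\big[(f_*(x)-f(x))^2\big],\qquad {\sf M}\in\{\RF,\NT\}.
\]
For quadratic $f_*$ and $N/d\to\rho\in(0,\infty)$, Ghorbani, Mei, Misiakiewicz and Montanari \cite{GMMM19} determined both risks, as well as the risk reached by stochastic gradient descent (SGD) on the first layer. The three formulas quantify what is lost by not learning the features.

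Most of their work goes into the $\RF$ formula \cite[Theorem 1]{GMMM19}. The $N\times N$ kernel matrix of the neurons is linearized in operator norm, with the help of estimates of El Karoui \cite{EK10}. The linearization has a rank-two part, which is removed by the Woodbury formula. This leaves a cross term, which is controlled by decoupling and by discretizing the spectrum of $\Gamma$. The Hanson--Wright inequality turns the remaining quadratic form into a trace, and the trace is read off from the generalized Marchenko--Pastur theorem \cite{BS10}. Yet the risk is just the squared distance from a vector to the span of $N$ independent vectors. This suggests a question:
\begin{quote}
\emph{Can this distance be computed directly, without the kernel matrix?}
\end{quote}

\subsection{Summary of main results}

We show that it can. View the neurons $\phi_i=\sigma(\<w_i,\cdot\>)$ as i.i.d.\ vectors of $L^2$, with second moment operator $S=\E[\phi\otimes\phi]$. Let $P$ project onto the orthogonal complement of their span, so that the risk is $\<f_*,Pf_*\>$. After a harmless truncation, the proof has three parts.

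\smallskip
\noindent\emph{One neuron.} The deterministic operator $dS$ is close to an explicit operator $T$ of rank at most $d+2$ (Lemma \ref{lem:S}). This is a second moment computation.

\smallskip
\noindent\emph{Equal distances.} The squared distance from each neuron to the span of the others is close to $\tau=\Tr(SP)$ (Lemma \ref{lem:dist}). This is Gaussian concentration.

\smallskip
\noindent\emph{Least squares.} These squared distances are the denominators of the least squares coefficients. Replacing them by $\tau$ gives $\tau(I-P)\approx NPS$ (Proposition \ref{prop:main}).

\smallskip
Testing the last relation on linear functions gives the fixed point equation for $\psi\approx\rho/\tau$. Testing it on the target gives the risk. Each of the five steps listed above disappears. In particular the constant part of the neurons, which causes the cross term in \cite{GMMM19}, now only contributes an eigenvector of $T$ orthogonal to the target.

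The other two regimes take less work. The $\NT$ formula reduces to the law of one entry of a random projection. For $\NN$, differentiating one log-determinant replaces the Hessian computation, the {\L}ojasiewicz inequality and the center-stable manifold theorem. The theorems are stated in Section \ref{sec:main} and proved in Appendix \ref{app:proofs}. We do not treat the second data model of \cite{GMMM19}, a mixture of Gaussians.

\subsection{Further related work}

The closest argument to ours is that of Derezi\'nski, Liang, Liao and Mahoney \cite{DLLM20}, who approximate the expected residual projection of a random sketch. The leave-one-out identity \eqref{eq:loo}, and the plan of replacing its denominators by a trace, appear there. They descend from the resolvent method for sample covariance matrices \cite{BZ08}. Defilippis, Loureiro and Misiakiewicz \cite{DLM24} obtain an approximation error of the same form as a limit of their deterministic equivalent for random feature ridge regression.

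Neither result covers Theorem \ref{thm:RF}. Both assume a Hanson--Wright inequality for the whitened features, which makes every $\<v,\phi\>$ sub-Gaussian. This fails already for $\sigma(z)=z^2-1$ and $v=x_1x_2$, where $\<v,\phi\>$ is a product of two Gaussians. What we add is a way to run the leave-one-out argument with no such hypothesis, no centering and no ridge, and to obtain convergence in probability in the same step.

Gaussian concentration was applied to nonlinear features, for Lipschitz $\sigma$, by Louart, Liao and Couillet \cite{LLC18}. Lemma \ref{lem:dist} adapts that idea to activations that may be discontinuous, using McShane's extension formula. The last step of Proposition \ref{prop:main} is a device familiar from Stein's method \cite{Cha07}. Longer analyses give finite-sample risks on the sphere \cite{MM22,HLM24} and local laws for nonlinear features \cite{FMPW26}, which we do not attempt.

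Apart from the offset, the gradient flow in the $\NN$ regime is a form of Oja's flow \cite{YHM94}. It has recently been studied through the stable manifold theorem \cite{MBB23,MBB26a} and through its closed-form solution \cite{MBB26b}. We borrow the idea of a determinant as a measure of progress from work on subspace estimation \cite{DOR14,ZB15}.

\section{Main results: quadratic functions}\label{sec:main}

The three theorems below are Theorems 1--3 of \cite{GMMM19}. In each of them
\begin{equation}\label{eq:target}
f_*(x)=b_0+\<x,Bx\>,\qquad B=B^\sT\in\R^{d\times d},
\end{equation}
and $B\neq0$ whenever we divide by its norm. We write $\<A,B\>=\Tr(A^\sT B)$ and $G\sim\normal(0,1)$.

\subsection{Random features}

The hypotheses are those of the original theorem.
\begin{itemize}
\item[\bf A1.] The activation is not almost everywhere affine, and $\sigma(z)^2\le c_0e^{c_1z^2/2}$ with $c_1<1$.
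\item[\bf A2.] We have $\Tr(\Gamma)=1$ and $\|d\,\Gamma\|_\op\le C$. The empirical distribution of the eigenvalues $s_1,\dots,s_d$ of $d\,\Gamma$ has a weak limit $\cD$.
\end{itemize}
Set $\lambda_k=\E[\sigma(G)\He_k(G)]$ and $\tl=\E[\sigma(G)^2]-\lambda_1^2$. By {\bf A1}, $\tl>0$.

\begin{theorem}\label{thm:RF}
Assume {\bf A1}, {\bf A2}, $\lambda_0=0$ and $\E f_*=0$. The equation
\begin{equation}\label{eq:psi}
-\tl=-\frac{\rho}{\psi}+\int\frac{\lambda_1^2s}{1+\lambda_1^2s\psi}\,\cD(\de s)
\end{equation}
has a unique solution $\psi>0$, and when $N,d\to\infty$ with $N/d\to\rho$,
\begin{equation}\label{eq:RF}
\frac{R_{\RF,N}(f_*)}{\|f_*\|_{L^2}^2}=1-\frac{\psi\lambda_2^2\,d\,\<\Gamma,B\>^2}{\|B\|_F^2\,\big(2+\psi\lambda_2^2\,d\,\|\Gamma\|_F^2\big)}+o_{d,\P}(1).
\end{equation}
If also $\lambda_2\ne0$ and $\<\Gamma,B\>^2/(\|\Gamma\|_F^2\|B\|_F^2)\to\alpha$, then, with the inner limit taken in probability,
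\begin{equation}\label{eq:wide}
\lim_{\rho\to\infty}\ \lim_{d\to\infty,\,N/d\to\rho}\frac{R_{\RF,N}(f_*)}{\|f_*\|_{L^2}^2}=1-\alpha.
\end{equation}
\end{theorem}

\begin{remark}
The condition $\lambda_2\neq0$ in \eqref{eq:wide} is left implicit in \cite{GMMM19}. It cannot be dropped: if $\lambda_2=0$, then \eqref{eq:RF} gives the limit $1$ for every $\rho$. The proof also yields the risk of an arbitrary target in $L^2$; see \eqref{eq:general}.
\end{remark}

\subsection{Neural tangent}

\begin{theorem}\label{thm:NT}
Let $\sigma(z)=z^2$, $\Gamma=I_d/d$ and $\E f_*=0$, and put $p=(1-\rho)_+$. When $N,d\to\infty$ with $N/d\to\rho$,
\[
\frac{\E[R_{\NT,N}(f_*)]}{\|f_*\|_{L^2}^2}=p^2+(p-p^2)\,\frac{\Tr(B)^2}{d\,\|B\|_F^2}+o_d(1).
\]
\end{theorem}

\subsection{Neural network}

Here $N$ and $d$ are fixed. For $\theta=(W,c)$ define the loss and the risk
\[
L(\theta;x)=\Big(f_*(x)-c-\sum_{i\le N}\<w_i,x\>^2\Big)^2,\qquad L(\theta)=\E_x L(\theta;x).
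\]
One-pass SGD is the iteration $\theta_{n+1}=\theta_n-\eps\nabla_\theta L(\theta_n;x^{(n)})$, with independent samples $x^{(n)}\sim\normal(0,I_d)$.

\begin{theorem}\label{thm:NN}
Let $B$ have eigenvalues $\beta_1\ge\dots\ge\beta_d\ge0$, and let $\theta_0$ have a Lebesgue density. Then $\inf L=2\sum_{j>N}\beta_j^2$, and for every $\delta>0$,
\[
\lim_{t\to\infty}\lim_{\eps\to0}\P\big(\,|L(\theta_{\lfloor t/\eps\rfloor})-\inf L|\ge\delta\,\big)=0.
\]
\end{theorem}

Thus the trained network fits the $N$ leading eigendirections of $B$. With isotropic weights, the normalized risks of the two linear models depend on $B$ only through $\Tr(B)^2/(d\|B\|_F^2)$.

\appendix

\section{Technical background}

\subsection{Notations}

For functions of $x$, the symbols $\<\cdot,\cdot\>$ and $\|\cdot\|$ refer to $L^2=L^2(\R^d,\normal(0,I_d))$, and $g\otimes g$ is the operator $v\mapsto\<g,v\>g$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_F$ is the Frobenius or Hilbert--Schmidt norm. Constants $c,C>0$ do not depend on $d$ in Sections \ref{sec:RF} and \ref{sec:NT}, where $d$ is taken large. A term $o_d(1)$ is bounded by a deterministic null sequence, and a term $o_{d,\P}(1)$ tends to zero in probability.

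\subsection{Hermite polynomials}

For a unit vector $u$, the function $\He_k(\<u,\cdot\>)$ is orthogonal to all polynomials of degree less than $k$. For unit vectors $u,u'$,
\begin{equation}\label{eq:hermite}
\big\<\He_k(\<u,\cdot\>),\He_l(\<u',\cdot\>)\big\>=k!\,\delta_{kl}\<u,u'\>^k.
\end{equation}
For symmetric $A$ put $f_A(x)=\<x,Ax\>-\Tr(A)$. Then $\<f_A,f_{A'}\>=2\<A,A'\>$ and $\He_2(\<u,\cdot\>)=f_{uu^\sT}$.

\subsection{Gaussian concentration}

If $F:\R^d\to\R$ is $K$-Lipschitz and $w\sim\normal(0,\Gamma)$, then for all $\eta>0$ \cite[Theorem 5.6]{BLM13},
\begin{equation}\label{eq:conc}
\P\big(|F(w)-\E F(w)|>\eta\big)\le2\exp\big(-\eta^2/(2K^2\|\Gamma\|_\op)\big).
\end{equation}

\section{Proofs for quadratic functions}\label{app:proofs}

\subsection{Random features model: proof of Theorem \ref{thm:RF}}\label{sec:RF}

Rotate the coordinates so that $\Gamma={\rm diag}(s_1,\dots,s_d)/d$. Note that $\|\Gamma\|_F^2\le C/d$, and so $\E\big||w|-1\big|\le\E\big||w|^2-1\big|\le C/\sqrt d$. By \eqref{eq:conc}, the shell $\Omega=\{w:\,||w|-1|\le d^{-1/4}\}$ satisfies $\P(w\notin\Omega)\le2e^{-c\sqrt d}$. With probability tending to one it contains all the $w_i$. We may therefore work with the neurons
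\[
\phi_w=\sigma(\<w,\cdot\>)\,{\bf 1}_{w\in\Omega},\qquad\phi_i=\phi_{w_i}.
\]
No smoothness of $\sigma$ is needed to vary $r=|w|$, because $r$ can be moved into the density:
\[
\lambda_k(r):=\E[\sigma(rG)\He_k(G)]=\int\sigma(z)\He_k(z/r)\,\frac{e^{-z^2/(2r^2)}}{r\sqrt{2\pi}}\,\de z.
\]
By {\bf A1} we may differentiate under the integral near $r=1$, and likewise for $\E[\sigma(rG)^2]$. In particular $\lambda_0'(1)=\E[\sigma(G)(G^2-1)]=\lambda_2$. Hence, as $r\to1$,
\begin{equation}\label{eq:radial}
\lambda_k(r)\to\lambda_k,\qquad\frac{\lambda_0(r)}{r^2-1}\to\frac{\lambda_2}{2},\qquad\E\big[(\sigma(rG)-\sigma(G))^2\big]\to0.
\end{equation}
The last limit holds because both the Hermite coefficients and the norms converge. In particular $\|\phi_w\|\le C$ for all $w$.

\subsubsection{The second moment of one neuron}

Let $S=\E[\phi_w\otimes\phi_w]$, and define
\[
q=\frac{\lambda_2\sqrt d}{2}f_\Gamma,\qquad\kappa=\|q\|^2=\frac{\lambda_2^2\,d\,\|\Gamma\|_F^2}{2},\qquad
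T=\kappa\,1\otimes1+\lambda_1^2\sum_{j\le d}s_j\,x_j\otimes x_j+q\otimes q.
\]
The functions $1,x_1,\dots,x_d,q$ are orthogonal, so $0\preceq T\preceq CI$.

\begin{lemma}\label{lem:S}
We have $\|dS-T\|_\op\to0$, and in particular $N\|S\|_\op\le C$. For any deterministic sequence $v=v_d$ with $\|v\|\le1$, the variables $d\<v,\phi_w\>^2$ are uniformly integrable.
\end{lemma}

\begin{proof}
Write the part of $v$ of degree at most two as $v_0+\<a,x\>+f_A$, so that $|v_0|,|a|,\|A\|_F\le1$. Let $h_w$ be the part of $\phi_w$ of degree at least three. For $w\in\Omega$ and $r=|w|$, the Hermite expansion gives
\begin{equation}\label{eq:expand}
\<v,\phi_w\>=\lambda_0(r)v_0+\frac{\lambda_1(r)}{r}\<a,w\>+\frac{\lambda_2(r)}{r^2}\<w,Aw\>+\<v,h_w\>.
\end{equation}
We compare this with
\[
\ell(w)=\frac{\lambda_2}{2}(|w|^2-1)v_0+\lambda_1\<a,w\>+\lambda_2\<A,\Gamma\>.
\]
The three terms of $\ell$ are orthogonal as functions of $w$, and each has fourth moment $O(d^{-2})$. Since $\E(|w|^2-1)^2=2\|\Gamma\|_F^2$ and $\<v,q\>=\lambda_2\sqrt d\,\<A,\Gamma\>$, we have $d\,\E[\ell^2]=\<v,Tv\>$. Both claims therefore follow once we show that $\E(\<v,\phi_w\>-\ell)^2=o(1/d)$, uniformly in $v$.

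The event $w\notin\Omega$ contributes $o(1/d)$, by Cauchy--Schwarz. Next,
\[
\E\big(\<w,Aw\>-\<A,\Gamma\>\big)^2=2\|\Gamma^{1/2}A\Gamma^{1/2}\|_F^2\le Cd^{-2},
\]
so we may replace $\<w,Aw\>$ by $\<A,\Gamma\>$ in \eqref{eq:expand}. By \eqref{eq:radial}, the first three terms then differ from $\ell$ by $o_d(1)$ multiples of $|w|^2-1$, $\<a,w\>$ and $\<A,\Gamma\>$. Each of these has mean square $O(1/d)$.

For the last term, let $w'$ be an independent copy of $w$. By \eqref{eq:hermite} and Cauchy--Schwarz, $|\<h_w,h_{w'}\>|\le C|\<w,w'\>|^3$. Therefore
\[
\big(\E\<v,h_w\>^2\big)^2\le\big\|\E[h_w\otimes h_w]\big\|_F^2=\E\<h_w,h_{w'}\>^2\le C\,\E\<w,w'\>^6=15C\,\E\<w,\Gamma w\>^3=O(d^{-3}).\qedhere
\]
\end{proof}

\subsubsection{The distance from a neuron to the others}

Let $P$ and $P_i$ be the orthogonal projections onto $\{\phi_1,\dots,\phi_N\}^\perp$ and $\{\phi_j:j\ne i\}^\perp$. Set
\[
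D_i=\|P_i\phi_i\|^2,\qquad\tau=\Tr(SP).
\]
We have $\Tr(S)=\E\|\phi_w\|^2\to\tl+\lambda_1^2$. Since $I-P$ has rank at most $N$, Lemma \ref{lem:S} gives $\Tr(S(I-P))=\Tr(T(I-P))/d+o_d(1)$. The terms $\kappa\,1\otimes1$ and $q\otimes q$ contribute $O(1/d)$ here. Subtracting, and using $\sum_js_j=d$, we get
\begin{equation}\label{eq:tau}
\tau=\tl+\frac{\lambda_1^2}{d}\sum_{j\le d}s_j\<x_j,Px_j\>+o_d(1).
\end{equation}
In particular $\tl/2\le\tau\le C$ for every realization of the weights. Also, $P_i-P$ is a projection of rank at most one, so
\begin{equation}\label{eq:taui}
|\Tr(SP_i)-\tau|\le\|S\|_\op\le C/d.
\end{equation}

\begin{lemma}\label{lem:dist}
We have $\max_{i\le N}|D_i-\tau|=o_{d,\P}(1)$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$. For unit vectors $u,u'$ and any $m$, \eqref{eq:hermite} and the bound $1-z^k\le k(1-z)$ on $[-1,1]$ give
\[
\|\phi_u-\phi_{u'}\|^2=2\sum_k\frac{\lambda_k^2}{k!}\big(1-\<u,u'\>^k\big)\le m\,\E[\sigma(G)^2]\,|u-u'|^2+4\sum_{k>m}\frac{\lambda_k^2}{k!}.
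\]
Replacing $w\in\Omega$ by $w/|w|$ moves both $w$ and $\phi_w$ by $o_d(1)$, by \eqref{eq:radial}. Taking $m$ large, we find $K=K(\eta)$ such that, for all large $d$,
\[
\|\phi_w-\phi_{w'}\|\le\eta+K|w-w'|\qquad(w,w'\in\Omega).
\]
Let $Q$ be any fixed orthogonal projection and $F(w)=\|Q\phi_w\|$. The function
\[
\tilde F(w)=\inf_{w'\in\Omega}\big\{F(w')+K|w-w'|\big\}
\]
is $K$-Lipschitz on $\R^d$, and $F-\eta\le\tilde F\le F$ on $\Omega$. By \eqref{eq:conc}, $F$ is within $2\eta$ of the constant $\E\tilde F$ outside an event of probability $o(1/d)$, uniformly in $Q$. Since $0\le F\le C$ and $\E[F^2]=\Tr(SQ)$, it follows that
\[
\sup_Q\,\P\big(\,\big|\|Q\phi_w\|^2-\Tr(SQ)\big|>C\eta\,\big)=o(1/d),
\]
with $C$ independent of $\eta$. Apply this with $Q=P_i$, which is independent of $w_i$. A union bound over $i$ and \eqref{eq:taui} finish the proof.
\end{proof}

\subsubsection{An equation for the projection}

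\begin{proposition}\label{prop:main}
Let $X=\tau\<f,(I-P)g\>-N\<f,PSg\>$. Then $\E[X^2]\to0$, uniformly over deterministic $f,g$ with $\|f\|,\|g\|\le1$.
\end{proposition}

\begin{proof}
It suffices to consider arbitrary sequences $f=f_d$ and $g=g_d$. Define $X_1$ like $X$, with $P_1$ and $\Tr(SP_1)$ in place of $P$ and $\tau$. Then $|X|,|X_1|\le C$, and $X_1$ does not depend on $w_1$. By Lemma \ref{lem:dist}, $\min_iD_i\ge\tl/4$ with probability tending to one. Formulas that divide by $D_i$ are meant on this event.

\smallskip\noindent
{\bf Step 1. Deleting a neuron.} The operator $P_1-P$ projects onto the line through $P_1\phi_1$. For deterministic $v$ with $\|v\|\le C$, this gives
\begin{equation}\label{eq:delete}
\<f,(P_1-P)v\>=\<P_1f,\phi_1\>\<P_1v,\phi_1\>/D_1=o_{d,\P}(1),
\end{equation}
because each factor of the numerator has mean square $O(\|S\|_\op)$. The left side is bounded, so it also tends to zero in $L^1$. Taking $v=g$ and $v=NSg$, and using \eqref{eq:taui}, we get $X-X_1=o_{d,\P}(1)$.

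\smallskip\noindent
{\bf Step 2. Least squares.} Write $(I-P)f=\sum_ia_i\phi_i$. The vector $P_i\phi_i$ lies in the span of the neurons and is orthogonal to $\phi_j$ for $j\ne i$. Taking the inner product with it gives $\<P_if,\phi_i\>=a_iD_i$. Thus
\begin{equation}\label{eq:loo}
\<f,(I-P)g\>=\frac1N\sum_{i\le N}\frac{Z_i}{D_i},\qquad Z_i:=N\<P_if,\phi_i\>\<g,\phi_i\>.
\end{equation}
Put $Y_i=Z_i-N\<f,P_iSg\>$ and $\bar Y=N^{-1}\sum_iY_i$. By the definition of $S$, the variable $Y_i$ has mean zero given $(w_j)_{j\ne i}$. For any event $E$, Cauchy--Schwarz gives
\[
\big(\E[|Z_i|{\bf 1}_E]\big)^2\le N\|S\|_\op\ \E\big[N\<g,\phi_i\>^2{\bf 1}_E\big].
\]
By Lemma \ref{lem:S} the $Z_i$ are therefore uniformly integrable, and so are the $Y_i$ and their average $\bar Y$. By \eqref{eq:loo},
\[
X-\bar Y=\frac1N\sum_{i\le N}\Big(\frac{\tau}{D_i}-1\Big)Z_i+\frac1N\sum_{i\le N}\<f,(P_i-P)NSg\>.
\]
The first average is $o_{d,\P}(1)$ by Lemma \ref{lem:dist}, since $\E|Z_i|\le C$. The second tends to zero in $L^1$, by \eqref{eq:delete} and symmetry.

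\smallskip\noindent
{\bf Step 3. The second moment.} Since $X$ is symmetric in the weights, $\E[X\bar Y]=\E[XY_1]$. Since $X_1$ does not depend on $w_1$, $\E[X_1Y_1]=0$. Hence
\[
\E[X^2]=\E\big[X(X-\bar Y)\big]+\E\big[(X-X_1)Y_1\big].
\]
Both integrands are uniformly integrable and tend to zero in probability.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:RF}}

Let $\hat\psi=N/(d\tau)$, so that $0<\hat\psi\le C$. Divide $X$ by $\tau$ and replace $dS$ by $T$. Proposition \ref{prop:main} becomes
\begin{equation}\label{eq:key}
\sup_{\|f\|,\|g\|\le1}\E\Big[\big(\<f,g\>-\<f,P(I+\hat\psi T)g\>\big)^2\Big]\to0.
\end{equation}

\noindent
{\bf Step 1. The fixed point.} Take $f=g=x_j$ in \eqref{eq:key}. It shows that $\<x_j,Px_j\>-(1+\lambda_1^2s_j\hat\psi)^{-1}\to0$ in mean square, uniformly in $j$. Substitute this in \eqref{eq:tau} and multiply by $\hat\psi$:
\[
H_d(\hat\psi)=\rho+o_{d,\P}(1),\qquad H_d(z):=\tl z+\frac1d\sum_{j\le d}\frac{\lambda_1^2s_jz}{1+\lambda_1^2s_jz}.
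\]
By {\bf A2}, $H_d$ converges pointwise on $[0,\infty)$ to the function $H$ in which the average is replaced by an integral against $\cD$. Equation \eqref{eq:psi} says that $H(\psi)=\rho$. The functions $H_d$ and $H$ are continuous, vanish at $0$, and increase with slope at least $\tl$. So $\psi$ exists and is unique, and
\[
\tl\,|\hat\psi-\psi|\le|H_d(\hat\psi)-H_d(\psi)|=o_{d,\P}(1).
\]

\noindent
{\bf Step 2. The risk.} Now take $g=(I+\psi T)^{-1}f$ in \eqref{eq:key}. Since $R_{\RF,N}(f)=\<f,Pf\>$ when all the weights lie in $\Omega$, every deterministic sequence of targets $f\in L^2$ satisfies
\begin{equation}\label{eq:general}
R_{\RF,N}(f)=\<f,(I+\psi T)^{-1}f\>+\|f\|^2\,o_{d,\P}(1).
\end{equation}
The target $f_*=f_B$ is orthogonal to $1,x_1,\dots,x_d$, and $Tq=\kappa q$. Hence
\[
\<f_*,(I+\psi T)^{-1}f_*\>=\|f_*\|^2-\frac{\psi\<f_*,q\>^2}{1+\psi\kappa}.
\]
With $\|f_*\|^2=2\|B\|_F^2$ and $\<f_*,q\>=\lambda_2\sqrt d\,\<\Gamma,B\>$, this is \eqref{eq:RF}.

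Finally, under the hypotheses of \eqref{eq:wide}, $\kappa\to\kappa_*=\frac12\lambda_2^2\int s^2\,\cD(\de s)\ge\lambda_2^2/2>0$. The right side of \eqref{eq:RF} thus tends to $1-\alpha\psi\kappa_*/(1+\psi\kappa_*)$. As $\psi=H^{-1}(\rho)\to\infty$ when $\rho\to\infty$, we obtain \eqref{eq:wide}. \qed

\subsection{Neural tangent model: proof of Theorem \ref{thm:NT}}\label{sec:NT}

Let $Q$ be the orthogonal projection of $\R^d$ onto $\{w_1,\dots,w_N\}^\perp$. It is uniformly distributed among the projections of rank $m=(d-N)_+$. The space $\cF_{\NT,N}(W)$ consists of the functions $c+f_M$ with $M=WA^\sT+AW^\sT$ and $A\in\R^{d\times N}$. These $M$ are exactly the symmetric matrices with $QMQ=0$. Indeed, such a matrix equals $J+J^\sT$ with $J=(I-Q)M(I+Q)/2$, and the columns of $J$ lie in the range of $W$.

The map $M\mapsto QMQ$ is an orthogonal projection for the Frobenius product, so the distance from $B$ to its kernel is $\|QBQ\|_F$. In a basis where $B={\rm diag}(\beta_1,\dots,\beta_d)$, this gives $R_{\NT,N}(f_*)=2\sum_{i,j}\beta_i\beta_jQ_{ij}^2$. Therefore
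\[
\E[R_{\NT,N}(f_*)]=2\big(\E[Q_{11}^2]-\E[Q_{12}^2]\big)\|B\|_F^2+2\,\E[Q_{12}^2]\,\Tr(B)^2.
\]
The entry $Q_{11}$ has the law of $\sum_{i\le m}G_i^2/\sum_{i\le d}G_i^2$ for independent standard Gaussians $G_i$. Hence $\E[Q_{11}]\to p$ and $\E[Q_{11}^2]\to p^2$. The identity $\sum_jQ_{1j}^2=Q_{11}$ then gives $d\,\E[Q_{12}^2]\to p-p^2$. Since $\Tr(B)^2\le d\|B\|_F^2$ and $\|f_*\|^2=2\|B\|_F^2$, the theorem follows. \qed

\subsection{Neural network model: proof of Theorem \ref{thm:NN}}

Rotate so that $B={\rm diag}(\beta_1,\dots,\beta_d)$. Let $k=\min(N,d)$ and $B_k={\rm diag}(\beta_1,\dots,\beta_k)$. With $M=WW^\sT$ and $e=\Tr(M-B)+c-b_0$, we have $L=2\|M-B\|_F^2+e^2$. The sublevel sets of $L$ are compact, so the gradient flow $\theta(t)$ exists for all $t\ge0$ and is bounded. It reads
\begin{equation}\label{eq:flow}
\dot W=8BW-8WW^\sT W-4eW,\qquad\dot c=-2e.
\end{equation}

\subsubsection{Global minimum}

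At a critical point, $e=0$ and $BM=M^2$. An eigenvector of $M$ with nonzero eigenvalue is then an eigenvector of $B$ with the same eigenvalue. So the nonzero eigenvalues of $M$ are $(\beta_j)_{j\in\mathcal J}$ for some set with $|\mathcal J|\le k$. Since $\<B,M\>=\|M\|_F^2$, we get $L=2\sum_{j\notin\mathcal J}\beta_j^2$. The minimum of $L$ occurs at a critical point, so it equals $2\sum_{j>k}\beta_j^2$, attained at $M={\rm diag}(B_k,0)$ and $e=0$. Moreover, $\sum_{j\in\mathcal J}\beta_j\ge\Tr(B_k)$ forces the $k$ largest eigenvalues of $M$ to be $\beta_1,\dots,\beta_k$. Thus
\begin{equation}\label{eq:crit}
\text{every critical point with }\Tr(M)\ge\Tr(B_k)\text{ is a global minimizer.}
\end{equation}

\subsubsection{Dynamics}

\begin{lemma}\label{lem:flow}
If the first $k$ rows of $W(0)$ are linearly independent, then $L(\theta(t))\to\inf L$.
\end{lemma}

\begin{proof}
Let $V$ consist of the first $k$ rows of $W$, and put $\Psi=\log\det(VV^\sT)-4kc$. By \eqref{eq:flow}, $\dot V=8B_kV-8VW^\sT W-4eV$. As long as $V$ has rank $k$, the matrix $\Pi=V^\sT(VV^\sT)^{-1}V$ is an orthogonal projection, and
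\[
\dot\Psi=2\,\Tr\big((VV^\sT)^{-1}\dot VV^\sT\big)+8ke=16\,\Tr(B_k)-16\,\Tr(\Pi W^\sT W)\ge16\big(\Tr(B_k)-\Tr(M)\big).
\]
The right side is bounded, so the determinant cannot vanish in finite time. Since $\Psi$ is bounded above, we must have $\limsup_{t\to\infty}\Tr(M(t))\ge\Tr(B_k)$. The trajectory therefore has a limit point $\theta_*$, as $t\to\infty$, at which $\Tr(M)\ge\Tr(B_k)$.

Now $L(\theta(t))$ decreases to $L(\theta_*)$. By continuity in the initial condition, $L$ is constant along the flow started at $\theta_*$, so $\theta_*$ is critical. The lemma follows from \eqref{eq:crit}.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:NN}}

It remains to compare SGD with the flow, by the standard argument. Fix $t$ and $\theta(0)=\theta_0$. Write $\theta_{n+1}=\theta_n-\eps\nabla L(\theta_n)+\eps\xi_n$, where the $\xi_n$ are martingale differences. Let $\Delta_n=|\theta_n-\theta(n\eps)|$, and let $\nu$ be the first $n$ with $\Delta_n>1$, capped at $\lfloor t/\eps\rfloor$.

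Before time $\nu$ the iterates lie in a fixed ball. There $\nabla L$ is Lipschitz and the $\xi_n$ have bounded conditional variance. Hence, with $C$ independent of $\eps$,
\[
\Delta_n\le C\eps\sum_{j<n}\Delta_j+C\eps+\Big|\eps\sum_{j<n}\xi_j\Big|\qquad(n\le\nu).
\]
By Doob's inequality, the maximum of the last term over $n\le\nu$ has mean square $O(\eps)$. Gronwall's lemma then shows that $\max_{n\le\nu}\Delta_n\to0$ in probability. In particular $\nu=\lfloor t/\eps\rfloor$ with probability tending to one, and $L(\theta_{\lfloor t/\eps\rfloor})\to L(\theta(t))$ in probability. By dominated convergence this remains true for random $\theta_0$.

The law of $L(\theta(t))$ has no atoms, because $\theta_0\mapsto\theta(t)$ is a local diffeomorphism and $L$ is a nonconstant polynomial. The inner limit in the theorem therefore equals $\P(L(\theta(t))-\inf L\ge\delta)$. The hypothesis of Lemma \ref{lem:flow} holds almost surely, so this probability tends to zero as $t\to\infty$. \qed

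\end{document}
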